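# A Sharp Threshold Between Bounded and Exponential Swarm Size for the Social-Only Form of SPSO2011

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many particles the standard particle swarm optimization 2011 (SPSO2011) needs to avoid premature convergence in high dimension $d$. We assume the global best topology, an unconstrained search space, an inertia weight $0<\omega<1$, and an acceleration coefficient $\phi$ for which particles oscillate. For the social-only form of the algorithm, the answer changes abruptly at $\phi^*=6(1-\omega^2)/(3+\omega)$. If $\phi<\phi^*$, there is $\delta>0$ such that every swarm of at most $e^{\delta d}$ particles collapses almost surely on a linear function. Such a swarm also fails with high probability when started close enough to a nonstationary point of any $C^1$ function. If $\phi>\phi^*$, a nondegenerate swarm of sufficiently large constant size almost surely avoids collapse at a nonstationary point, on every $C^1$ function and in all large dimensions. If the coefficients are also second-order stable, its expected first hitting time on smooth strongly convex functions is polynomial in $d$ and the condition number, and logarithmic in the accuracy. With the personal influence included, we prove a weaker result: for $\phi>3(1-\omega^2)$, polynomially many particles prevent stagnation on linear functions.**

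***Index Terms*—First hitting time, local convergence, particle swarm optimization (PSO), stability analysis, swarm size.**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a function by moving a population of particles toward the best points found so far. Its 2011 standard version, SPSO2011 [2], draws each random move from a hypersphere. Bonyadi and Michalewicz [3] proved that SPSO2011 is invariant under rotation, scaling, and translation. They estimated its convergence boundaries experimentally and observed little change beyond ten dimensions. They also showed that the swarm can stop at a nonoptimal point, and proposed a lower bound on the sampling radius as a remedy. A theory of stability and the first hitting time were left open.

The stopping example in [3] starts from a swarm that has already collapsed, and the remedy sacrifices scale invariance. This leaves the question of which coefficients let a scale-invariant swarm keep searching, and how many particles it needs as the dimension grows.

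In this paper, we answer this question for oscillating particles in the social-only form of SPSO2011, in which the personal influence is removed, as in Kennedy's social-only model [4]. We use neither a stagnation assumption nor a noise floor. The stability region turns out to be divided by the curve

$$\phi^*(\omega)=\frac{6(1-\omega^2)}{3+\omega}.$$

The following results hold under assumption (3) below, in all sufficiently large dimensions.

1) For $\phi<\phi^*$, the social-only form needs exponentially many particles to avoid premature convergence (Theorem 1).
2) For $\phi>\phi^*$, a number of particles independent of $d$ suffices for it, on every $C^1$ function and from every nondegenerate state (Theorem 2).
3) For $\phi>3(1-\omega^2)$, the full algorithm with polynomially many randomly initialized particles does not stagnate on a linear function (Theorem 3).
4) For $\phi^*<\phi<9(1-\omega^2)/(2-\omega)$, a social-only swarm of constant size minimizes smooth strongly convex functions in expected polynomial time (Theorem 4).

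Thus, two arbitrarily close stable settings can differ exponentially in the swarm size they require. We know of no earlier threshold of this kind for a PSO variant. We do not obtain the exact threshold for the full algorithm.

Section II defines the algorithms. Section III studies the contraction and expansion of a swarm whose attractor moves. Section IV treats local convergence, Section V treats the first hitting time, and Section VI concludes.

## II. Particle Swarm Optimization

We minimize $F:\mathbb R^d\to\mathbb R$ with $n\ge2$ particles. Particle $i$ has a position $x_t^i$, a velocity $v_t^i$, and a personal best $p_t^i$, which is replaced by the position whenever the position is strictly better. The global best $g_t$ is the best personal best, and it also changes only on a strict improvement. Its owner is the *best particle*. Initial states satisfy $F(g_0)\le F(p_0^i)\le F(x_0^i)$, and we put $x_{-1}^i=x_0^i-v_0^i$.

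The update rule of SPSO2011 [3, Sec. II] can be written as

$$v_{t+1}^i=\omega v_t^i+T_t^i+\xi_t^i,\qquad \xi_t^i=|T_t^i|\,U_t^i\theta_t^i,\qquad x_{t+1}^i=x_t^i+v_{t+1}^i. \tag{1}$$

Here $|\cdot|$ is the Euclidean norm, $U_t^i$ is uniform on $[0,1]$, $\theta_t^i$ is uniform on the unit sphere, and all these variables are independent. Let $a=\phi/3$. In the *full form*,

$$T_t^i=a(p_t^i-x_t^i)+a(g_t-x_t^i),$$

except that the best particle uses $T_t^i=\frac{3a}{2}(g_t-x_t^i)$. In the *social-only form*, every particle, including the best one, uses

$$T_t^i=a(g_t-x_t^i). \tag{2}$$

Throughout the paper we assume

$$0<\omega<1,\qquad 3(1-\sqrt\omega)^2<\phi<3(1+\sqrt\omega)^2. \tag{3}$$

The default setting $\omega\approx0.721$, $\phi\approx1.193$ of [2] satisfies (3) and lies above $\phi^*\approx0.773$.

*Definition 1:* The swarm *collapses* at $y$ if $g_t$ and all $x_t^i$ converge to $y$. It *converges prematurely* if, in addition, $\nabla F(y)\ne0$.

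*Notation 1:* The *activity* and the *spread* of the swarm are

$$A_t=\max_i\{|v_t^i|,\ \tfrac14|x_t^i-g_t|\},\qquad S_t=\max_{i,j}\{|v_t^i-v_t^j|,\ |x_t^i-g_t|\}.$$

In the full form, the maxima also include $\frac14|p_t^i-g_t|$ and $|p_t^i-g_t|$, respectively. Thus $S_t\le4A_t$. A state is *nondegenerate* if its spread is positive.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(\omega,\phi)$ unless stated otherwise. The symbol $o(1)$ refers to $d\to\infty$ unless stated otherwise, and is uniform in the initial state. We write $\log_+=\max(\log,0)$. We use the cap bound $P(\theta\cdot e\ge s)\le\exp(-ds^2/2)$ for a unit vector $e$ and $s\ge0$ [5].

## III. Stability Analysis

### A. Earlier Analyses

Classical analyses fix the attractors and study the resulting recursion, either deterministically [6] or through its moments [7]. Later work allows attractors whose means and variances converge [8]. These models leave out the fact that the attractor is itself a selected particle, which is the source of the threshold found here. To analyze this effect, we separate motion along the gradient from motion orthogonal to it, as is customary for evolution strategies [9].

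### B. Oscillation of a Particle

Let $\beta=1+\omega-a$. Assumption (3) says that $\beta^2<4\omega$. Hence the recursion

$$y_{t+1}=\beta y_t-\omega y_{t-1}+f_t \tag{4}$$

has nonreal characteristic roots of modulus $\sqrt\omega$. A solution with $f=0$ is called *free*. Let $h$ be the free solution with $h_{-1}=0$ and $h_0=1$. Every solution satisfies

$$y_t=h_ty_0-\omega h_{t-1}y_{-1}+\sum_{0\le s<t}h_{t-1-s}f_s. \tag{5}$$

*Notation 2:* For $\rho>\omega$, let $K(\rho)=\sum_{k\ge0}\rho^{-k-1}h_k^2$. The variance formula for a second-order autoregression gives

$$\Gamma:=a^2K(1)=\frac{a(1+\omega)}{(1-\omega)(2+2\omega-a)}.$$

The gain $\Gamma$ increases with $\phi$. It equals $\frac12$ at $\phi^*$, $1$ at $3(1-\omega^2)$, and $3$ at $9(1-\omega^2)/(2-\omega)$.

*Notation 3:* For a sequence $y$, let

$$q_t(y)=|y_t|^2-\beta\,y_t\cdot y_{t-1}+\omega|y_{t-1}|^2.$$

This form is positive definite, and $q_t=\omega^tq_0$ for free solutions. A second positive definite form is $W_\rho(y_0,y_{-1})=\sum_{k\ge0}\rho^{-k-1}|y_k|^2$, where $y$ is the free solution with these initial values. It satisfies

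$$W_\rho(y_1,y_0)=\rho W_\rho(y_0,y_{-1})-|y_0|^2,\qquad W_\rho(\xi,0)=K(\rho)|\xi|^2. \tag{6}$$

Since $EU^2=1/3$, (6) shows that $\Gamma<3$ is the condition for second-order stability of the social-only form under stagnation.

*Lemma 1:* In both forms, $A_{t+1}\le CA_t$, and all points visited up to time $t$ lie within $C^{t+1}A_0$ of $g_0$. Given the past, $P(S_{t+1}\le\varepsilon S_t)\le C\varepsilon$ whenever $S_t>0$.

*Proof:* The first two claims follow from $|T_t^i|\le CA_t$.

Let $c_1$ be small. Suppose that $|T_t^i|\ge c_1S_t$ for some $i$, and take $j\ne i$. Then $|v_{t+1}^i-v_{t+1}^j|\ge\big||y|-U_t^i|T_t^i|\big|$ for a vector $y$ independent of $U_t^i$. This gives the last claim.

Otherwise, two particles differ by at least $S_t/3$ in position or in velocity. In the social-only form, the spread must be attained by a velocity difference. In the full form, the best particle is within $c_1S_t/a$ of $g_t$, and every particle is within that distance of $(p_t^i+g_t)/2$, which gives such a pair. The differences of this pair are updated by the invertible map $(y,w)\mapsto(y+\omega w,\omega w)$, up to an error $Cc_1S_t$. Hence $S_{t+1}\ge cS_t$. ■

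Let $k_0$ be the first positive index with $h_{k_0}\le0$. It is finite by (3).

*Lemma 2:* Let $M\ge0$. If a real solution of (4) has $y_t\le M$ for $-1\le t\le k_0$ and $f_t\ge-M$ for $0\le t<k_0$, then $f_0\le CM$.

*Proof:* Take $t=k_0$ in (5). The coefficients of $y_0$ and $y_{-1}$ are nonpositive, and those of the $f_s$ are positive. ■

*Definition 2:* Fix a unit vector $e$ and a constant $\varepsilon_0\in(0,\frac12]$. A step of a particle is *forward* if $U\ge1-\varepsilon_0$ and $e\cdot\theta\ge d^{-1/2}$.

For $d\ge2$, a step is forward with probability $\pi\ge c$, and a forward step has $e\cdot\xi\ge|T|/(2\sqrt d)$. The value of $\varepsilon_0$ matters only in Theorem 3.

### C. A Swarm That Follows a Moving Leader

*Definition 3:* A *leader process* follows (1) and (2) with $g_t=x_t^{J_t}$, where the index $J_t$ is determined by the history up to time $t$. It is *greedy* in the direction $e$ if $e\cdot g_t\ge e\cdot x_t^i-|g_t-x_t^i|/d$ for all $i$ and $t$.

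Lemma 1 holds for leader processes with the same proof. The attractor cancels from the deterministic part of a difference of two positions, so

$$x_t^i-x_t^j=I_t^{ij}+O_t^i-O_t^j,\qquad O_t^i=\sum_{s<t}h_{t-1-s}\xi_s^i, \tag{7}$$

where $I^{ij}$ is a free solution. Put $(\sigma_t^i)^2=\sum_{s<t}h_{t-1-s}^2|\xi_s^i|^2$.

The next two lemmas show that the critical gain is $\frac12$. Informally, the distance to the leader contains the noise of two particles. In a large swarm, selection also favors particles whose recent values of $U$ were close to one. These effects replace the stagnation factor $\Gamma/3$ by $2\Gamma$.

*Lemma 3:* Let $\Gamma<\frac12$. There are $C$ and $\lambda<1$ with the following property. For each $k$ there is $\delta>0$ such that every leader process with $n\le e^{\delta d}$ satisfies $A_k\le C\lambda^kA_0$ with probability $1-o(1)$.

*Proof:* Choose $\lambda\in(\sqrt\omega,1)$ and $\vartheta<1$ with $2a^2K(\lambda^2)<\vartheta^2$. Choose $\varepsilon>0$ so that $(1+2k\varepsilon)\,2a^2K(\lambda^2)\le\vartheta^2$.

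By the cap bound, all inner products between distinct $\theta_s^i$, $s<k$, are at most $\varepsilon$ in absolute value, except with probability $(nk)^2\exp(-d\varepsilon^2/2)$. This is $o(1)$ for $\delta=\varepsilon^2/8$. On this event,

$$|O_t^i-O_t^j|^2\le(1+2k\varepsilon)\big((\sigma_t^i)^2+(\sigma_t^j)^2\big).$$

Let $\Delta_t$ be the diameter of the positions. Since $|\xi_s^i|\le a\Delta_s$, (7) gives

$$\lambda^{-t}\Delta_t\le CA_0+\vartheta\max_{s<t}\lambda^{-s}\Delta_s.$$

Thus $\Delta_t\le C\lambda^tA_0$ for $t\le k$, with $C$ independent of $k$. The velocities obey a bound of the same form, because $|v_{t+1}^i|\le\omega|v_t^i|+2a\Delta_t$. ■

*Lemma 4:* Let $\Gamma>\frac12$. There are $n_0$ and $C_1$ such that, for each fixed $n\ge n_0$, every greedy leader process with $S_0>0$ reaches $S_t\ge d^2S_0$ at some $t\le C_1\log d$, with probability $1-o(1)$.

*Proof:* Define

$$D_t=\max_{i,j}q_t(x^i-x^j)^{1/2},\qquad L_t=\sqrt d\,\max_{i,j}q_t\big(e\cdot(x^i-x^j)\big)^{1/2}.$$

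Then $cS_t\le D_t\le CS_t$, $D_{t+1}\le CD_t$, and $L_t\le\sqrt d\,D_t$.

Since $2a^2K(1)>1$, we can choose $\rho>1$, an integer $w$, and $\varepsilon\in(0,\frac12)$ such that the vector $u=(h_k\rho^{-k-1})_{0\le k<w}$ satisfies

$$\sqrt2\,a(1-\varepsilon)^5|u|\ge1. \tag{8}$$

Put $m=\lfloor\sqrt{\log n}\rfloor$, $\ell=\sqrt{2\log n}$, and $m_1=\lfloor\varepsilon_1m\rfloor$, where $\varepsilon_1$ is a small constant. We first study $m$ iterations, with $D_0=1$. Call an event *likely* if its probability tends to one when first $d\to\infty$ and then $n\to\infty$, uniformly over initial states and choices of leaders.

*Step 1 (typical noise).* It is likely that the inner products between distinct $\theta_s^i$, $s<m$, are at most $d^{-1/3}$ in absolute value. The same holds for the lengths of their projections on the span of the initial position and velocity differences. Expanding (7) then gives, for $i\ne j$ and $t\le m$,

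$$|x_t^i-x_t^j|^2\ge(1-\varepsilon)^2\big((\sigma_t^i)^2+(\sigma_t^j)^2\big), \tag{9}$$

$$q_t(x^i-x^j)=(1+o(1))\,\omega^t\Big[q_0(x^i-x^j)+\sum_{s<t}\omega^{-1-s}\big(|\xi_s^i|^2+|\xi_s^j|^2\big)\Big]. \tag{10}$$

The independent variables $z_s^i=\sqrt d\,e\cdot\theta_s^i$ become standard normal as $d\to\infty$. A chi-square variable with $m$ degrees of freedom exceeds $(1+\varepsilon)^2\ell^2$ with probability $n^{-(1+\varepsilon)^2+o(1)}$ as $n\to\infty$. By a union bound and the Cauchy–Schwarz inequality, it is likely that $X_t^i=\sqrt d\,e\cdot O_t^i$ satisfies

$$|X_t^i|\le(1+\varepsilon)\ell\,\sigma_t^i\quad\text{for all } i \text{ and } t\le m. \tag{11}$$

Call a particle *wide* if $U_s^i\ge1-\varepsilon$ for all $s<m$. Call it *aligned at* $t$ if

- $h_kz_{t-1-k}^i\ge0$ for all $k<t$, and
- $|z_{t-1-k}^i|\ge(1-\varepsilon)\ell|u_k|/|u|$ for all $k<w$.

In the Gaussian limit, each particle is wide and aligned at $t$ with probability at least $(\varepsilon/2)^mn^{-(1-\varepsilon)^2-o(1)}$, independently of the others. At most $m+1$ particles lead during $[0,m]$. Call a wide particle that never leads in this period a *follower*. It is therefore likely that, for each $t\in[w,m]$, some follower is aligned at $t$.

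Greediness and (7) give $X_t^{J_t}\ge X_t^i-\chi_t$ for all $i$, where $\chi_t=CL_0\omega^{t/2}+C^m/\sqrt d$. Together with (9) and (11), this yields, for $j\ne J_t$,

$$|T_t^j|^2\ge a^2(1-\varepsilon)^2\Big[(\sigma_t^j)^2+\frac{(1-\varepsilon)^2}{\ell^2}\big(\max_iX_t^i-\chi_t\big)_+^2\Big]. \tag{12}$$

*Step 2 (noise slows the decay).* Fix a pair $i,j$ attaining $D_0$, and write $q_t=q_t(x^i-x^j)$. We have $|T_t^i|+|T_t^j|\ge a|x_t^i-x_t^j|$. Suppose that the four values of $U$ for this pair at times $t$ and $t+1$ are at least $\frac12$. Then the bracket in (10) increases over these two steps by at least $c\,\omega^{-t}q_{t+1}$, and hence by a factor of at least $1+c$. The bracket never decreases. By the law of large numbers, there is $\gamma=\gamma(\omega,\phi)>0$ for which it is likely that

$$q_t^{1/2}\ge\omega^{t/2}\exp(\gamma t)\quad\text{for } m_1\le t\le m. \tag{13}$$

*Step 3 (the spread reaches all particles).* In this step and the next, assume $\log_+L_0\le\gamma m_1/2$.

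For each $t$, one particle of the pair has $|T|\ge cq_t^{1/2}$ at time $t$ or $t+1$. Indeed, if both attractions are much smaller than $q_t^{1/2}$ at time $t$, the velocity difference is at least $cq_t^{1/2}$, and it separates the positions at time $t+1$. With conditional probability at least $c$, that particle then takes $k_0$ forward steps. It is likely that this happens in one of the $cm_1$ disjoint trials that fit in $[m_1,2m_1]$.

Apply Lemma 2 to the sequence $X$ of that particle. By (13), there is $t_0\le2m_1$ with

$$\max_iX_{t_0}^i\ge cR,\qquad R=\omega^{t_0/2}\exp(\gamma m_1).$$

For $t\ge t_0$, the ratio $\chi_t/R$ tends to zero in our double limit. By (12), every follower has $|T_{t_0}^j|\ge cR/\ell$. Also by (12), $|T_{t+1}^j|\ge c|T_t^j|$ for followers, because $\sigma_{t+1}^j\ge|\xi_t^j|$. Hence

$$|T_t^j|\ge b\rho^t\quad\text{for all followers } j \tag{14}$$

holds for $t_0\le t<t_0+w$, with $b=cR\rho^{-t_0}/\ell$.

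*Step 4 (growth).* Suppose that (14) holds at the $w$ times preceding $t\le m$. Then every follower has $\sigma_t^j\ge(1-\varepsilon)b\rho^t|u|$. An aligned follower has $X_t^i\ge(1-\varepsilon)^2\ell b\rho^t|u|$. This lower bound is at least $cR$, so $\chi_t$ is at most $\varepsilon$ times it. Now (12) and (8) give (14) at time $t$. By induction,

$$D_m\ge c\rho^{m-2m_1}\omega^{m_1}/\ell\ge\rho^{m/2}$$

when $\varepsilon_1$ is small and $n$ is large.

*Step 5 (arbitrary states).* For any $L_0$, (7), (9), and (11) give $L_m\le\omega^{m/2}L_0+C\ell D_m$. With (13), it is likely that

$$\log_+(L_m/D_m)\le(\log_+L_0-\gamma m)_++C\log m.$$

Let $Y_t=\log D_t-B\log_+(L_t/D_t)$. If $\log_+L_0\le\gamma m_1/2$, Step 4 gives

$$Y_m-Y_0\ge\tfrac m2\log\rho-CB\log m.$$

Otherwise,

$$Y_m-Y_0\ge\tfrac m2\log\omega+\tfrac12B\gamma m_1-CB\log m.$$

Fix a large constant $B$. In both cases it is likely that $Y_m-Y_0\ge c_2m$, for a constant $c_2>0$.

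On every outcome, $L_m\le L_0+C^m\max_{i,s}|z_s^i|$. Lemma 1 and the cap bound therefore show that the negative part of $Y_m-Y_0$ has second moment at most $Cm^2$. Thus, for $n\ge n_0$ and $d$ large in terms of $n$, the variable $\min(Y_m-Y_0,c_2m)$ has mean at least $c_2m/2$ and second moment at most $Cm^2$.

These estimates hold conditionally for each block of $m$ iterations. By Chebyshev's inequality for martingales, $Y_{Nm}\ge Y_0+c_2Nm/4$ with probability at least $1-C/N$. Finally, $Y_0\ge\log D_0-\frac B2\log d$ and $Y_t\le\log D_t$. Taking $Nm$ of order $\log d$, with a large enough constant, completes the proof. ■

## IV. Local Convergence

### A. Earlier Analyses

Failures of classical PSO, and repairs by additional noise, were studied in [10] and [11]. Schmitt and Wanka [12] proved local convergence in one dimension by showing that a swarm gains potential while it runs down a slope. Stagnation in higher dimensions was investigated in [13]. Recent time-discrete convergence results use a regularized global best, a noise floor, and a mean-field approximation [14]. For evolution strategies, growth of the step size on linear functions is the main condition for linear convergence [15], [16].

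We take the idea of testing for growth on a slope from [12], [15], and [16].

*Definition 4:* $F$ is *$\zeta$-linear* on a ball if there are a unit vector $e$ and a slope $\nu>0$ such that

$$|F(y)-F(y')+\nu\,e\cdot(y-y')|\le\zeta\nu|y-y'|$$

for all $y,y'$ in the ball.

For every $\zeta>0$, a $C^1$ function is $\zeta$-linear near each nonstationary point. Put $t_*=k_0+2$.

### B. Coefficients Below the Threshold

The next lemma shows that, on a slope, the algorithm becomes a leader process with constant probability.

*Lemma 5:* There is $C_2$ such that the following holds for the social-only form and every $k\ge t_*$. Suppose that $F$ is $\zeta$-linear on the ball of radius $C_2^kA_0$ about $g_0$, that $S_0>0$, and that $\zeta C_2^k\sqrt d\,A_0\le S_0$. Then there is an event $\mathcal E$, determined at time $t_*$, with $P(\mathcal E)\ge c$, on which:

1) $F(g_0)-F(g_{t_*})\ge c\nu S_0/\sqrt d$;
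2) $g_t$ is a best current position for all $t_*\le t\le k$.

*Proof:* For points visited up to time $k$, $F(y)\le F(y')$ implies $e\cdot y\ge e\cdot y'-\chi$, where

$$\chi=\zeta C^kA_0\le(C/C_2)^kS_0/\sqrt d.$$

With probability at least $\frac12$, $S_1\ge cS_0$. As in Step 3 above, some particle $i$ then has $|T^i|\ge cS_0$ at time $1$ or $2$. Let $\mathcal E$ be the event that this happens and that the first such particle then takes $k_0$ forward steps.

The sequence $e\cdot(x_t^i-g_0)$ solves (4) with $f_t=a\,e\cdot(g_t-g_0)+e\cdot\xi_t^i$. Apply Lemma 2 with $M=\max_{t\le t_*}e\cdot(g_t-g_0)+C\chi$. It follows that $\psi_t=e\cdot(g_t-g_{t-1})$ is at least $cS_0/\sqrt d$ for some $t\le t_*$. This proves 1).

Whenever $\psi_t>0$, we have $g_t=x_t^j$ for some $j$, and $e\cdot v_t^j\ge\psi_t-\chi$. This particle has $T_t^j=0$ and moves to $g_t+\omega v_t^j$. Therefore $\psi_{t+1}\ge\omega\psi_t-2\chi$. For large $C_2$, $\psi_t$ stays positive up to time $k$. The global best then changes at every step, which proves 2). ■

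*Theorem 1:* Assume (3) and $\phi<\phi^*$. There are $\delta>0$ and $d_0$ such that the social-only form has the following properties whenever $d\ge d_0$ and $2\le n\le e^{\delta d}$.

1) On a nonconstant linear function, it converges prematurely almost surely, from every initial state.
2) Let $F$ be $C^1$, $\nabla F(y)\ne0$, and $\eta>0$. If $|g_0-y|+A_0$ is small enough, it converges prematurely with probability at least $1-\eta$.

*Proof:* We divide the run into cycles and describe one that starts at time $0$. Let $c_0$ be small.

If $S_0\le c_0A_0$, the cycle is a single step. We have $|v_1^i|\le\omega A_0+2aS_0$ and $|x_1^i-g_1|\le2S_0+2\max_j|v_1^j|$. Hence $A_1\le\frac{1+\omega}2A_0$.

Otherwise, run $t_*$ steps, and run $k$ further steps if the event $\mathcal E$ of Lemma 5 occurs. For constant $k$, that lemma applies with $\zeta=c_k/\sqrt d$. The first $t_*$ steps increase $\log A$ by at most $C$. By Lemma 3, the further steps change it by at most $C+k\log\lambda$ with conditional probability $1-o(1)$, and by at most $Ck$ otherwise. Fix $k$ large, then $\delta$ from Lemma 3, and then $d_0$.

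In both cases, the increment of $\log A$ over a cycle is dominated by a uniformly bounded variable with conditional mean at most $-c$. Azuma's inequality and a union bound over cycles give the following with probability at least $1-\eta$. As long as the cycles take place in a ball where $F$ is $\zeta$-linear,

$$A_t\le C_\eta\exp(-ct)A_0.$$

Since $|g_{t+1}-g_t|\le CA_t$, the swarm then stays within $C'_\eta A_0$ of $g_0$. Under the hypothesis of 2), it never leaves a ball on which $F$ is $\zeta$-linear and $\nabla F\ne0$, and it collapses there. A linear function is $\zeta$-linear on every ball, so letting $\eta\to0$ gives 1). ■

Suppose, for example, that $p_0^i=x_0^i$ and that the initial positions and velocities have an everywhere positive density. Then Theorem 1 gives a positive probability of premature convergence on every nonconstant $C^1$ function.

### C. Coefficients Above the Threshold

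*Lemma 6:* Consider either form, with $S_0>0$. Let $t'\le C$ and $t'\le k\le C\log d$. Suppose that an event $\mathcal E$, determined at time $t'$, satisfies

$$P(\mathcal E)\ge c,\qquad P(\mathcal E\text{ and }S_t<dS_0\text{ for all }t\le k)=o(1). \tag{15}$$

Let $\tau$ be the earliest of the first time with $S_t\ge dS_0$, the time $t'$ if $\mathcal E$ fails, and the time $k$. For large $d$, the variable $Z=\min\{\log(S_\tau/S_0),\log d\}$ satisfies $EZ\ge1$ and $EZ^2\le C\log^2d$.

*Proof:* By Lemma 1, $\sum_{t<s}\log_+(S_t/S_{t+1})$ has $L^2$ norm at most $Cs$. This gives the second bound. Apply it with $s=t'$ outside $\mathcal E$, and with $s=k$ on the exceptional event in (15). By the Cauchy–Schwarz inequality,

$$EZ\ge(c-o(1))\log d-C-o(1)\log d\ge1.\qquad\blacksquare$$

We call such a period $[0,\tau]$ a *growth cycle*. If growth cycles follow one another indefinitely, the strong law for martingales shows that the spread tends to infinity along their endpoints almost surely.

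*Lemma 7:* Let $\phi>\phi^*$ and $n\ge n_0$. There is $C_3\ge2$ such that, with $\zeta=d^{-C_3}$ and $d$ large in terms of $n$, the social-only form has a growth cycle whenever $S_0>0$ and $F$ is $\zeta$-linear on the ball of radius $A_0/\zeta$ about $g_0$. Moreover, $A_\tau\le A_0+CdS_0$.

*Proof:* Normalize $S_0=1$ and put $k=t_*+\lceil C_1\log d\rceil$. While $S_t<d$, we have $|v_{t+1}^i-\omega v_t^i|\le2ad$. Together with $|x_{t+1}^i-g_{t+1}|\le2S_t+2\max_j|v_{t+1}^j|$, this gives the bound on $A_\tau$.

Suppose first that $A_0\ge C\omega^{-k}d$, with $C$ large. While $S_t<d$ and $t<k$, all speeds at time $t+1$ exceed $2d$. Then $g_{t+1}=g_t$ would force $S_{t+1}\ge d$. So, from time $1$ on, $g_t$ is a best current position until the spread reaches $d$. In this case let $\mathcal E$ be the sure event. Otherwise $A_0\le d^C$, Lemma 5 applies for large $C_3$, and we take its event $\mathcal E$.

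On $\mathcal E$, the algorithm agrees with a greedy leader process from time $t_*$ until time $k$, or until the spread reaches $d$. Continue that process afterward by choosing the leader that maximizes $e\cdot x_t^i$. By Lemma 1, $S_{t_*}\ge1/d$ with probability $1-o(1)$. Lemma 4 now gives (15). ■

*Theorem 2:* Assume (3) and $\phi>\phi^*$. There is $n_0=n_0(\omega,\phi)$ with the following property. For every $n\ge n_0$, every $d\ge d_0(\omega,\phi,n)$, every $C^1$ function $F$, and every nondegenerate initial state, the social-only form converges prematurely with probability zero.

*Proof:* By Lemma 1, $S_t>0$ for all $t$ almost surely. Cover the nonstationary points by countably many open balls on which $F$ is $\zeta$-linear, with $\zeta$ from Lemma 7.

Under premature convergence, $A_t\to0$. So one of these balls contains the ball of radius $A_t/\zeta$ about $g_t$ for all $t$ after some integer $t_0$. Fix the ball and $t_0$, and run growth cycles from $t_0$ for as long as this inclusion holds. If it holds forever, the spread is almost surely unbounded. This contradicts $S_t\le4A_t\to0$. A countable union of null events is null. ■

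### D. SPSO2011 With Personal Influence

In the full form, a particle that fails to improve is pulled toward its own personal best, and (7) no longer holds. However, particles that keep taking forward steps eventually obey (2). We use their noise alone, without the contribution of the leader, at the cost of requiring $\Gamma>1$.

*Theorem 3:* Assume (3) and $\phi>3(1-\omega^2)$. There are $C_4$ and $d_0$ such that the following holds for the full form with $d\ge d_0$ and $n\ge d^{C_4}$. Let $F$ be linear and nonconstant, let the initial positions and velocities have a joint density, and let $p_0^i=x_0^i$. Then almost surely the spread is unbounded and $F(g_t)\to-\infty$.

*Proof:* Take $F(x)=-e\cdot x$. Then $e\cdot T_t^i\ge a\,e\cdot(g_t-x_t^i)\ge0$ for all particles. Choose $\rho>1$ and $\varepsilon_0$ with $a^2K(\rho)(1-\varepsilon_0)^2>1$.

*Step 1 (no ties).* Almost surely no velocity vanishes, since $v_{t+1}^i$ either equals $\omega v_t^i$ or has no atom.

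Also, distinct visited points almost surely have distinct values. To see this, impose any one of the finitely many patterns of updates up to a given time. The positions are then rotation-equivariant functions of the initial state and the $\theta_t^i$. For a standard Gaussian initial state, a difference of two positions is therefore almost surely either zero or not orthogonal to $e$. Any initial law with a density inherits this property.

*Step 2 (forward particles).* Suppose that a particle takes forward steps from a time $t\ge1$ on. We claim that it has $p=x$ from time $t+k_0$ on, and hence obeys (2).

If it does not improve by then, $e\cdot(x_s-p_t)$ is nonpositive for $t-1\le s\le t+k_0$. This sequence solves (4) with $f_s\ge\frac a2\,e\cdot(g_s-x_s)\ge0$. Lemma 2 with $M=0$, together with Step 1, gives $x_t=p_t=g_t$. But then $e\cdot v_t>0$, and the particle improves at once, a contradiction. After an improvement we have $e\cdot v>0$, and forward steps preserve this. The claim follows.

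*Step 3 (the event $\mathcal E$).* Normalize $S_0=1$. With probability at least $\frac12$, $S_{t_*}\ge c$. By the proof of Lemma 1, either some $|T_{t_*}^i|\ge c$, or two particles differ by at least $c$ in position or velocity.

In the second case, both particles take $k_0+1$ forward steps with probability at least $c$. Let $\eta$ be the largest attraction during $[t_*,t_*+k_0+1]$. By Step 2, both are within $\eta/a$ of the global best at the last two of these times. Solving (1) backward shows that their differences at time $t_*$ are at most $C\eta$. Thus $\eta\ge c$.

Hence, with probability at least $c$, there is a stopping time $t_1\in[t_*,C]$ at which some $|T_{t_1}^i|\ge c$, and this particle then takes $k_0$ forward steps. Call this event $\mathcal E$.

For $j\ne i$, the sequence $e\cdot(x_t^i-x_t^j)$ is at most $|T_t^j|/a$. It solves (4) with $f_t\ge e\cdot\xi_t^i-2|T_t^j|$. By Lemma 2, on $\mathcal E$,

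$$\max_{t_1-1\le t\le t_1+k_0}|T_t^j|\ge c/\sqrt d\quad\text{for every } j. \tag{16}$$

*Step 4 (growth).* Let $\mathcal G_t$ be the set of particles whose steps at times $1,\dots,t-1$ were all forward. For $i\in\mathcal G_t$, let $y^i$ be the pair $(x_t^i,x_{t-1}^i)$ minus its average over $\mathcal G_t$. Put

$$V_t=\sum_{i\in\mathcal G_t}W_\rho(y^i),\qquad Q_t=\sum_{i\in\mathcal G_t}|T_t^i|^2.$$

Let $k$ be a large constant multiple of $\log d$, and choose $C_4$ so that $n^{1/3}\ge d^5\pi^{-k}$.

Consider a time $k_0<t<k$ with $S_t<d$. Let $\tilde y^i$ be the free successor of $y^i$ plus $(\xi_t^i,0)$. By Step 2,

$$V_{t+1}=\sum_{i\in\mathcal G_{t+1}}W_\rho(\tilde y^i)-|\mathcal G_{t+1}|^{-1}W_\rho\Big(\sum_{i\in\mathcal G_{t+1}}\tilde y^i\Big).$$

Given the past, both sums are sums of independent terms bounded by $Cd^2$. By Chebyshev's inequality, with probability $1-o(1)$, they are within $n^{2/3}$ of their conditional means at all such times. Likewise, $|\mathcal G_t|=(1+o(1))\pi^{t-1}n$ for $1\le t\le k$.

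Conditioned on a forward step, $|E\xi|\le C|T|/\sqrt d$ and $E|\xi|^2\ge(1-\varepsilon_0)^2|T|^2$. The centroid minimizes the sum of squared distances, so the first components of the $y^i$ have total squared length at most $Q_t/a^2$. Hence (6) gives

$$V_{t+1}\ge\pi\big[(\rho-o(1))V_t+cQ_t\big]-Cn^{2/3}.$$

On $\mathcal E$, (16) makes $V_t/(\pi^tn)$ at least $c/d$ at time $t_1+k_0+1$. The normalized error is $O(d^{-5})$, so this ratio then grows by a factor of at least $(1+\rho)/2$ per step. It is at most $Cd^2$ while $S_t<d$. The spread therefore reaches $d$ by time $k$, which is (15).

Growth cycles thus continue indefinitely, and the spread tends to infinity along their endpoints. Finally, apply Lemma 2 to $e\cdot(x_t^i-g_0)$, as in Lemma 5. On $\mathcal E$, the value $F(g)$ decreases by at least $cS_0/\sqrt d$ within $C$ steps. This event has conditional probability at least $c$ at the start of every cycle, so it occurs infinitely often. Hence $F(g_t)\to-\infty$. ■

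Theorem 3 covers the widely used setting $\omega=0.7298$, $\phi=1.496$. It does not cover the default setting of [2].

## V. First Hitting Time

Theorem 2 excludes collapse at a nonstationary point, but it does not show that a minimizer is found. We now prove this for stable coefficients. The argument uses a drift function that penalizes an unsuitable step size, a device due to Akimoto, Auger, and Glasmachers [17].

Let $F$ be $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, and put $G_t=F(g_t)-\min F$. In the proofs we take $\mu=1$, so that $2G_t\le|\nabla F(g_t)|^2\le2\kappa G_t$. In this section, constant factors may also depend on $n$.

*Lemma 8:* Consider the social-only form with $\Gamma<3$, $\mu=1$, and $A_0>0$. Put $\Lambda=\kappa(1+\sqrt{G_0}/A_0)$. There are constants $m$ and $\alpha>0$ such that at least one of the following holds:

1) $P(G_0-G_m\ge\alpha\Lambda^{-6}A_0^2)\ge\alpha$;
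2) $E\log(A_m/A_0+0.01)\le-1$.

*Proof:* Rescale so that $A_0=1$, keeping $\mu=1$. Let $\mathcal M$ be the event that $|g_t-g_1|>\eta$ for some $1\le t\le m$.

From time $1$, consider auxiliary particles that use the same random numbers and are attracted to the projection of $g_t$ on the ball of radius $\eta$ about $g_1$. Outside $\mathcal M$, they coincide with the real particles. Choose $\rho\in(\omega,1)$ with $a^2K(\rho)\le3$. Let $W_t$ be the value of $W_\rho$ for one auxiliary particle, with positions measured from $g_1$. By (6) and Minkowski's inequality,

$$(EW_{t+1})^{1/2}\le(\rho\,EW_t)^{1/2}+C\eta.$$

Choose $m$ large and $\eta$ small, so that $E[A_m1_{\mathcal M^c}]\le0.01$. Jensen's inequality gives

$$E\log(A_m+0.01)\le\log0.02+CmP(\mathcal M).$$

Thus 2) holds if $P(\mathcal M)\le2\alpha'$, for a small constant $\alpha'$.

On a ball containing all points used below, $F$ is $C\Lambda$-Lipschitz. As a function of $U_t^i$, the value $F(x_{t+1}^i)$ is strongly convex with modulus $|T_t^i|^2$. It therefore lies within $\delta$ of $F(g_0)$ with conditional probability at most $4\sqrt\delta/|T_t^i|$. Choose, with successively small constants,

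$$\tau_1=c/\Lambda,\qquad\delta_1=c\tau_1^2,\qquad\tau_2=c\delta_1/\Lambda,\qquad\delta_2=c\tau_2^2.$$

With probability at least $1-\alpha'$, for all $i$, all $t<m$, and $l=1,2$,

$$|F(x_{t+1}^i)-F(g_0)|\le\delta_l\quad\Longrightarrow\quad|T_t^i|<\tau_l. \tag{17}$$

Assume (17) and $G_0-G_m\le\delta_2$. Suppose that $g_{t+1}=x_{t+1}^i$, where $1\le t<m$. Then $|T_t^i|<\tau_2$, so $|F(x_t^i)-F(g_0)|\le C\Lambda\tau_2+\delta_2\le\delta_1$. It follows that $|T_{t-1}^i|<\tau_1$.

The three collinear points $x_{t-1}^i$, $x_t^i$, and $x_t^i+\omega v_t^i$ therefore have values within $C\Lambda\tau_1+\delta_2$ of $F(g_0)$. Strong convexity gives $\omega|v_t^i|^2/2\le2(C\Lambda\tau_1+\delta_2)$. With our choice of constants, $|g_{t+1}-g_t|\le\eta/m$. So $\mathcal M$ does not occur.

Take $\alpha\le\alpha'$ with $\alpha\Lambda^{-6}\le\delta_2$. If 1) fails, then $P(\mathcal M)\le2\alpha'$, and 2) holds. ■

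*Theorem 4:* Assume (3) and $\phi^*<\phi<9(1-\omega^2)/(2-\omega)$. Let $n\ge n_0$ and $d\ge d_1(\omega,\phi,n)$. Run the social-only form from a nondegenerate state on a $\mu$-strongly convex function with a $\kappa\mu$-Lipschitz gradient. For $0<\varepsilon<G_0$, let $t_\varepsilon$ be the first time with $G_t\le\varepsilon$, and put $R_0=\sqrt{G_0/\mu}$. Then

$$E\,t_\varepsilon\le(\kappa d)^{C_5}\Big(1+\log\frac{G_0}\varepsilon+\log_+\frac{A_0}{R_0}+\log_+\frac{R_0}{S_0}\Big),$$

where $C_5$ depends only on $(\omega,\phi)$. In particular, $g_t$ converges almost surely to the minimizer.

*Proof:* Take $\zeta$ from Lemma 7. Put $\Pi=100\kappa/\zeta^2$, $\tilde G=\max(G,\varepsilon/2)$, and $r=\tilde G^{1/2}/\Pi$. Define

$$\Psi=B_1\log\tilde G+B_2\log(A+r)-\log S.$$

Both $\tilde G$ and $r$ are nonincreasing. By Lemma 1, the last two terms of $\Psi$ increase in expectation by at most $CB_2$ and $C$ per step. If $G>\varepsilon$ and $A<100r$, then $F$ is $\zeta$-linear on the ball of radius $A/\zeta$ about $g$, with slope at least $\sqrt G$.

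From each state with $G>\varepsilon$, we choose a period of at most $C\log d$ steps in which $\Psi$ decreases by at least $\frac12$ in expectation. We first fix a large constant $B_2$, then a large constant $C_6$, and then set $B_1=C(\kappa\Pi)^8$ with $C$ large.

1) *Case $A\ge100r$.* Run the $m$ steps of Lemma 8, for which $\Lambda\le C\kappa\Pi$. Under its first alternative, $\log\tilde G$ decreases by at least $c(\kappa\Pi)^{-8}$ in expectation, and the term with $B_1$ dominates. Under its second alternative, $\log(A+r)$ decreases by at least $1$ in expectation, and the term with $B_2$ dominates.

2) *Case $A<100r$ and $S\ge r/(C_6d)$.* Lemma 5 applies with $k=t_*$, since $\zeta\le d^{-2}$. With probability at least $c$, $G$ decreases by at least $cG/(\Pi d^{3/2})$. The term with $B_1$ again dominates.

3) *Case $A<100r$ and $S<r/(C_6d)$.* Run the growth cycle of Lemma 7. The term $-\log S$ decreases by at least $1$ in expectation. The term $B_2\log(A+r)$ increases by at most $CB_2/C_6\le\frac12$.

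Since $S\le4A$, we always have

$$\Psi\ge\Psi_{\min}:=B_1\log\frac\varepsilon2+(B_2-1)\log\frac{\sqrt{\varepsilon/2}}\Pi-\log4.$$

By optional stopping, the expected number of periods until $G\le\varepsilon$ is at most $2(\Psi_0-\Psi_{\min})$. Here

$$\Psi_0-\Psi_{\min}=\Big(B_1+\frac{B_2-1}2\Big)\log\frac{2G_0}\varepsilon+B_2\log\Big(1+\frac{A_0}{r_0}\Big)+\log\frac{4r_0}{S_0}.$$

The stated bound follows, because factors depending on $n$ are at most $d$ when $d\ge d_1$. Every $t_\varepsilon$ is almost surely finite and $G_t$ is nonincreasing, so $G_t\to0$ almost surely. Strong convexity then gives the convergence of $g_t$. ■

## VI. Conclusion

For oscillating particles in high dimension, the stability region of the social-only form of SPSO2011 contains a second boundary, $\phi=6(1-\omega^2)/(3+\omega)$. Below it, avoiding premature convergence requires exponentially many particles. Above it, a bounded number is enough, and stable coefficients give a polynomial expected first hitting time on smooth strongly convex functions. No lower bound on the sampling radius is needed there, so scale invariance is retained. The boundary is invisible to analyses under stagnation because it depends on the noise carried by the selected leader.

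The results are asymptotic in $d$, and our constants are too large to say anything about a particular size such as 40 particles. The critical case $\phi=\phi^*$ and coefficients outside (3) are not treated. The main open problem is the threshold for the full form, for which we have only a sufficient condition on linear functions and no exponential lower bound. The two forms coincide while every particle improves at every step, so it would be useful to know when a large swarm on a slope enters and maintains that regime.

## References

[1] J. Kennedy and R. Eberhart, "Particle swarm optimization," in *Proc. IEEE Int. Conf. Neural Netw.*, 1995, pp. 1942–1948.

[2] M. Clerc, "Standard particle swarm optimisation from 2006 to 2011," HAL report hal-00764996.

[3] M. R. Bonyadi and Z. Michalewicz, "Analysis of stability, local convergence, and transformation sensitivity of a variant of the particle swarm optimization algorithm," *IEEE Trans. Evol. Comput.*, vol. 20, no. 3, pp. 370–385, 2016.

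[4] J. Kennedy, "The particle swarm: Social adaptation of knowledge," in *Proc. IEEE Int. Conf. Evol. Comput.*, 1997, pp. 303–308.

[5] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge, U.K.: Cambridge Univ. Press, 1997, pp. 1–58.

[6] I. C. Trelea, "The particle swarm optimization algorithm: Convergence analysis and parameter selection," *Inf. Process. Lett.*, vol. 85, no. 6, pp. 317–325, 2003.

[7] R. Poli, "Mean and variance of the sampling distribution of particle swarm optimizers during stagnation," *IEEE Trans. Evol. Comput.*, vol. 13, no. 4, pp. 712–721, 2009.

[8] C. W. Cleghorn and A. P. Engelbrecht, "Particle swarm stability: A theoretical extension using the non-stagnate distribution assumption," *Swarm Intell.*, vol. 12, pp. 1–22, 2018.

[9] H.-G. Beyer, *The Theory of Evolution Strategies*. Berlin, Germany: Springer, 2001.

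[10] F. van den Bergh and A. P. Engelbrecht, "A convergence proof for the particle swarm optimiser," *Fundamenta Informaticae*, vol. 105, no. 4, pp. 341–374, 2010.

[11] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

[12] M. Schmitt and R. Wanka, "Particle swarm optimization almost surely finds local optima," in *Proc. Genet. Evol. Comput. Conf.*, 2013, pp. 1629–1636.

[13] A. Raß, M. Schmitt, and R. Wanka, "Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis," arXiv:1504.08241, 2015.

[14] G. Borghi, H. Huang, and D. Kim, "Long-time stability and convergence of particle swarm optimization," arXiv:2607.24696, 2026.

[15] A. Auger and N. Hansen, "Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search: The (1+1) ES with generalized one-fifth success rule," arXiv:1310.8397, 2013.

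[16] C. Touré, A. Auger, and N. Hansen, "Global linear convergence of evolution strategies with recombination on scaling-invariant functions," arXiv:2107.08847, 2021.

[17] Y. Akimoto, A. Auger, and T. Glasmachers, "Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule," in *Proc. Genet. Evol. Comput. Conf.*, 2018, pp. 801–808.
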